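# The BFGS Combination Algorithm with Indefinite Matrices: Superlinear Convergence or an Uphill Stall

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nonmonotone line search combination algorithm of Hu and Wang updates its BFGS matrix even on steps of negative curvature, so it may enter a valley with an indefinite matrix. We determine what happens next. Suppose that the matrices are nonsingular and that the iterates eventually stay in a compact part of a convex region where the Hessian is positive definite and Lipschitz. Suppose also that the Armijo constant is small (at most 0.1 for step halving). Then the iterates converge either Q-superlinearly to the minimizer or R-linearly to a nonstationary point. Only the slack in the line search can produce the second outcome. For power-law slack and a nonzero limiting value, a failing run eventually moves uphill, and its steps reverse and shrink by the golden ratio. We construct such a run from the identity matrix.

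## KEYWORDS

Unconstrained optimization; BFGS algorithm; Indefinite update; Nonmonotone line search; Superlinear convergence.

## INTRODUCTION

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

with $f$ continuously differentiable, and the iteration

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k .\tag{2}$$

Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. Hu and Wang [1] use the direction

$$d_k=\begin{cases}-H_kg_k,& g_k^TH_kg_k>0,\\ -g_k,& g_k^TH_kg_k\le 0,\end{cases}\tag{3}$$

and apply the BFGS formula after every step:

$$H_{k+1}=P_kH_kP_k^T+\frac{s_ks_k^T}{y_k^Ts_k},\qquad P_k=I-\frac{s_ky_k^T}{y_k^Ts_k}.\tag{4}$$

Their line search adds a multiplicative slack to the nonmonotone rules of [2,3], so that the iterates can leave the valley in which they start. Crossing a ridge can give $y_k^Ts_k<0$, and the algorithm never skips an update or resets the matrix. This raises a question: *does BFGS still correct itself in the new valley if it arrives with an indefinite matrix?*

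The convergence theory of BFGS on convex functions assumes positive definite matrices. This applies to Powell's theorem [4], to the backtracking theorem of Byrd and Nocedal [5], to the nonmonotone version of Han and Liu [6], and to the explicit rates of Jin, Jiang and Mokhtari [7]. The recent method in [8] admits nonpositive curvature, but its analysis assumes a bound on the growth of the matrices. The counterexamples in [9–12] keep the matrices positive definite and exploit nonconvexity or nonsmoothness. The question is not settled in [1] either. Lemma 3.1 of that paper infers a uniform angle bound from the fact that each $d_k$ is a descent direction, and this inference is not valid.

We answer the question under Assumption 1 below. Theorem 3.1 shows that the matrices stay bounded and that the second branch of (3) is used only finitely often. Without slack, the iterates converge Q-superlinearly. For the line searches considered here, this removes positive definiteness from the theorem of [5]. With slack there is exactly one other outcome, convergence to a nonstationary point. Theorem 4.1 shows that it occurs for the parameters used in [1], so the global convergence theorem stated there is false.

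The proof uses the projection form of the update, as in [13], and a potential function, as in [5]. The potential $\operatorname{tr}B-\log\det B$ of [5] is unsuitable for indefinite matrices, and we replace it by a complex determinant. Second-order deterioration bounds like Lemma 3.2(a) are known in the positive definite case [14]. The planar recurrence in Theorem 4.1 is an indefinite counterpart of the one studied by Powell [15].

## The combination rule and the assumption

Let $\beta\ge1$, $\rho\in(0,\frac12)$, $\tau\in(0,1)$, let $M\ge1$ be an integer, and put $m(k)=\min\{k,M-1\}$. Let $\lambda_{kr}\ge\lambda>0$ with $\sum_r\lambda_{kr}=1$. Let $h_{kr}\ge0$ and $h_k=\sum_rh_{kr}$, with $\sum_kh_k<\infty$.

**Combination rule** [1]. *A step length $\alpha$ is accepted if*

$$f(x_k+\alpha d_k)\le\sum_{r=0}^{m(k)}\lambda_{kr}\,\beta^{\,h_{kr}\operatorname{sign}f(x_{k-r})}f(x_{k-r})+\rho\alpha g_k^Td_k .\tag{5}$$

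**Algorithm (I)** consists of (2)–(4), with $H_0$ symmetric and $\alpha_k$ the first accepted member of $1,\tau,\tau^2,\dots$. The choice $\beta=1$ removes the slack, and $\beta=M=1$ gives the Armijo rule. We call step $k$ a *quasi-Newton step* or a *gradient step* according to the branch of (3).

**Assumption 1.**

(i) *The run is infinite: every $g_k$ is nonzero, every line search terminates, and every $H_k$ is defined and nonsingular.*

(ii) *For large $k$, the iterates lie in a compact subset of an open convex set $D$. On $D$, the Hessian is Lipschitz and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$.*

(iii) *The number $\kappa_0=2\tau(1-\rho)/(1+\tau)$ satisfies $(1-\kappa_0)^2<\kappa_0/\tau-1$.*

Condition (iii) holds for $\tau=\frac12$ and $\rho\le0.1$, and for any $\tau$ when $\rho$ is small enough. Nonsingularity is required because a singular matrix can confine all later steps to a subspace. It is a mild requirement, since

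$$\det H_{k+1}=\det H_k\,\frac{s_k^TH_k^{-1}s_k}{y_k^Ts_k}.\tag{6}$$

Thus it can be lost only at a gradient step with $g_k^TH_k^{-1}g_k=0$. Nothing is assumed about the signs of the eigenvalues of $H_k$.

## Proof of the convergence alternative

Assumption 1 holds throughout this section. After the first estimate, all indices are taken sufficiently large. The letters $C$ and $c$ denote positive constants, independent of $k$ and of the threshold $\varepsilon$ introduced below.

Put $A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$. Then

$$y_k=A_ks_k,\qquad \|A_{k+1}-A_k\|\le C(\|s_k\|+\|s_{k+1}\|).$$

The inner products $\langle u,w\rangle_k=u^*A_kw$ define norms $\|\cdot\|_k$ that are uniformly equivalent to the Euclidean norm. Let

$$a_k=-g_k^Td_k/\|d_k\|_k^2>0,\qquad p_k=-H_kg_k,\qquad \gamma_k=g_k^TH_kg_k,\qquad \ell_k=\|p_k\|_k .$$

On a quadratic, $a_k$ is the exact step length. Fix $\kappa\in(0,\kappa_0)$ with $(1-\kappa)^2<\kappa/\tau-1$, and put $\bar a=\tau/\kappa$. Then $\tau<\bar a<1$.

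**Lemma 3.1.** *We have $\sum\|s_k\|^2<\infty$. For large $k$,*

$$\alpha_k=1\qquad\text{or}\qquad\kappa a_k\le\alpha_k\le\tau .\tag{7}$$

*In particular, $a_k>\bar a$ implies $\alpha_k=1$.*

**Proof.** We follow the summation argument of [1,3]. Put $\sigma_k=-\rho g_k^Ts_k$ and $\sigma_{-1}=0$. The values $f(x_k)$ are bounded. Hence, for a suitable $C$, the numbers $u_k=f(x_k)-C\sum_{j<k}h_j$ satisfy

$$u_{k+1}\le\sum_r\lambda_{kr}u_{k-r}-\sigma_k .$$

We claim that $u_k\le u_0-\lambda\sum_{j<k-1}\sigma_j-\sigma_{k-1}$. This is clear for $k=0$. If it holds up to $k$, then for $0\le r\le m(k)$,

$$u_{k-r}\le u_0-\lambda\sum_{j<k-m(k)-1}\sigma_j-\sigma_{k-r-1}.$$

Averaging with the weights $\lambda_{kr}\ge\lambda$ gives the claim for $k+1$. Therefore $\sum\sigma_k<\infty$. Summing the inequality $\frac\mu2\|s_k\|^2\le f(x_{k+1})-f(x_k)-g_k^Ts_k$ proves the first assertion.

Suppose $\alpha_k<1$, and let $\psi(t)=f(x_k+td_k)-\rho tg_k^Td_k$. Since $\alpha_k/\tau$ was rejected and $\alpha_k$ was accepted, $\psi(\alpha_k/\tau)>\psi(\alpha_k)$. Since $s_k\to0$, uniformly for $0\le t\le\alpha_k/\tau$ we have

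$$\psi'(t)=\|d_k\|_k^2\,[(1+o(1))t-(1-\rho)a_k].$$

Integration from $\alpha_k$ to $\alpha_k/\tau$ gives $\alpha_k\ge(\kappa_0-o(1))a_k$. ∎

At a gradient step $a_k\ge1/L$, so (7) yields

$$\alpha_k\ge c,\qquad\|g_k\|\le C\|s_k\|.\tag{8}$$

**Definition 1.** *For symmetric $H$ and $\mu I\preceq A\preceq LI$, put $E=I-HA$ and*

$$R(H,A)=(I+\mathrm iE)^{-1},\qquad\Psi(H,A)=\log|\det(I+\mathrm iE)| .$$

The matrix $E$ is self-adjoint for the inner product given by $A$. If its eigenvalues are $t_j$, then $\Psi=\frac12\sum\log(1+t_j^2)\ge0$. Moreover $R$ is normal for this inner product, and

$$\|Ru\|_A^2+\|(I-R)u\|_A^2=\|u\|_A^2,\qquad RHA=R+\mathrm i(I-R).$$

So $R$ and $RH$ are bounded independently of $H$. The identity

$$R(H,A')-R(H,A)=\mathrm iR(H,A')H(A'-A)R(H,A)$$

then gives

$$\|R(H,A')-R(H,A)\|\le C\|A'-A\|,\qquad\|R(H,A')u\|\le C\|R(H,A)u\|.\tag{9}$$

The derivative of $\Psi$ with respect to $A$ in the direction $\Delta$ is

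$$\operatorname{Re}\operatorname{tr}\big[(I-(1+\mathrm i)R)A^{-1}\Delta\big].\tag{10}$$

Hence $\Psi$ and its derivative are Lipschitz in $A$, uniformly in $H$.

Write $E_k=I-H_kA_k$, $R_k=R(H_k,A_k)$ and $R_k^+=R(H_{k+1},A_k)$. Set

$$v_k=s_k/\|s_k\|_k,\qquad e_k=\langle v_k,E_kv_k\rangle_k,\qquad b_k=P_kE_kv_k,\qquad\varepsilon_k=\|(I-R_k)v_k\|_k .$$

For $\langle\cdot,\cdot\rangle_k$, the matrix $P_k$ is the orthogonal projector onto $v_k^\perp$, and (4) becomes

$$I-H_{k+1}A_k=P_kE_kP_k .\tag{11}$$

**Lemma 3.2.** *The following hold at steps of either kind.*

(a) *If $\mu I\preceq A\preceq LI$, then $\Psi(H_{k+1},A)\le\Psi(H_k,A)-\frac14\varepsilon_k^2+C\|A-A_k\|^2$.*

(b) *If $\varepsilon_k\le\frac12$, then $\|R_k^+b_k\|_k\le2\varepsilon_k$ and $|e_k|\le2\varepsilon_k(1+\|b_k\|_k)$.*

(c) *$|g_k^Tv_k+\langle v_k,R_kp_k\rangle_k|\le C\varepsilon_k\|g_k\|$.*

**Proof.** Drop the index and take a real $A_k$-orthonormal basis that starts with $v$. By (11), we can write

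$$I+\mathrm iE=\begin{pmatrix}1+\mathrm ie&\mathrm ib^T\\ \mathrm ib&N\end{pmatrix},\qquad R=\begin{pmatrix}\zeta&w^T\\ w&Y\end{pmatrix},\qquad R^+=\begin{pmatrix}1&0\\0&N^{-1}\end{pmatrix}.$$

Here $\zeta=\det N/\det(I+\mathrm iE)$ and $N^{-1}=Y-ww^T/\zeta$. We also have

$$|1-\zeta|^2+\|w\|^2=\varepsilon_k^2,\qquad|\zeta|^2\le\|Rv\|^2=1-\varepsilon_k^2 .$$

It follows that $\|R^+-R\|\le C\varepsilon_k$. Indeed, $|\zeta|\ge\frac12$ when $\varepsilon_k\le\frac12$, and otherwise the bound is trivial.

At $A=A_k$, the function $\Psi(H_{k+1},A)-\Psi(H_k,A)$ equals $\log|\zeta|\le-\varepsilon_k^2/2$. By (10), its derivative there has norm at most $C\varepsilon_k$. Taylor's formula bounds the function by

$$-\tfrac12\varepsilon_k^2+C\varepsilon_k\|A-A_k\|+C\|A-A_k\|^2,$$

which proves (a).

The first column of $(I+\mathrm iE)R=I$ reads $(1+\mathrm ie)\zeta+\mathrm ib^Tw=1$ and $\mathrm i\zeta b+Nw=0$. These equations give (b).

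Finally, let $G=A_k^{-1}g_k$. Since $EG=G+p$ and $\mathrm iRE=I-R$, we have $G+Rp=(1-\mathrm i)(I-R)G$. Taking the inner product with $v$ and using the normality of $R$ gives (c). ∎

**Lemma 3.3.** *At a quasi-Newton step, $\det H_{k+1}=a_k\det H_k$. For real $t$ and $z=g_k+tA_kp_k$,*

$$-H_{k+1}z=\ell_k\,[(a_k-t)v_k+a_kb_k],\tag{12}$$

$$z^TH_{k+1}z=\ell_k^2\,[(a_k-t)^2-a_k(1-a_k)-a_k^2e_k].\tag{13}$$

*For $t=\alpha_k$, the left sides are $p_{k+1}$ and $\gamma_{k+1}$.*

**Proof.** The first assertion follows from (6). With $G=A_k^{-1}g_k$, the decomposition $A_k^{-1}z=(G+ap)-(a-t)p$ is orthogonal. Also

$$H_kA_k(G+ap)=(a-1)p-aEp .$$

Applying (11) gives (12). For (13), use in addition

$$\langle G+ap,Ep\rangle_k=\langle G+p,p\rangle_k+ae\ell^2=(1-a+ae)\ell^2 .\qquad∎$$

We have not yet bounded $H_k$, and the next lemma does not need such a bound. Call step $k$ *regular* if $\varepsilon_k\le\varepsilon$. A *block* is an interval of regular quasi-Newton steps. Put

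$$F(a)=2-\frac1{1-a}.$$

**Lemma 3.4.** *There are $\varepsilon\in(0,\frac12)$ and $q\in(0,1)$ such that every sufficiently late block $[j,l]$ consists of two consecutive parts, either of which may be empty:*

- *on the first part, $a_k<\frac32$ and $\|s_k\|\le Cq^{k-j}\|s_j\|$;*
- *on the second part, $a_k\ge\frac32$ and $\|s_k\|\le Cq^{l-k}\|s_l\|$.*

*If $l+1$ is a regular gradient step, then the second part is empty and $\|g_k\|\le Cq^{k-j}\|s_j\|$ throughout the block.*

**Proof.** Take $j$ so large that $\|A_{k+1}-A_k\|\le\varepsilon$ for $k\ge j$. Let $k$ and $k+1$ lie in the block, and write $a=a_k$, $\alpha=\alpha_k$. Regularity of $k+1$ and (9) give

$$\|(I-R_k^+)p_{k+1}\|_k\le C\varepsilon\|p_{k+1}\|_k .$$

By (12), the vector on the left is $a\ell_k(b_k-R_k^+b_k)$. Lemma 3.2(b) therefore yields

$$a\|b_k\|_k\le2a\varepsilon+C\varepsilon(a+\alpha+a\|b_k\|_k).$$

For small $\varepsilon$, we obtain $a\|b_k\|_k\le C\varepsilon(a+\alpha)$, and then $a^2|e_k|\le C\varepsilon(a+\alpha)^2$. Thus

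$$\ell_{k+1}/\ell_k=|a-\alpha|+O(\varepsilon)(a+\alpha).\tag{14}$$

If $\alpha=1$ and $a\notin[\frac14,\frac32)$, then $a+1\le5|a-1|$. In that case (13), (14) and $a_{k+1}=\gamma_{k+1}/\ell_{k+1}^2$ give

$$\ell_{k+1}/\ell_k=|a-1|(1+O(\varepsilon)),\qquad a_{k+1}=F(a)+O(\varepsilon).\tag{15}$$

Suppose $a_k\ge\frac32$. Then $\alpha_k=1$ and

$$a_{k+1}-1=\frac{a_k}{a_k-1}(1+O(\varepsilon)).$$

So the inequality $a_k\ge\frac32$ persists to the end of the block. On this part, (15) gives $\ell_{k+1}\ge\ell_k/3$ and $\ell_{k+2}=a_k(1+O(\varepsilon))\ell_k\ge\frac54\ell_k$. This proves the estimate on the second part.

On the first part, (7) gives $a_k\le C\alpha_k$, so $\ell_{j+1}\le C\|s_j\|$ by (14). We always have $|a_k-\alpha_k|\le1$ there. Moreover,

$$|a_k-\alpha_k|\le\max\{\bar a,\tfrac34\}<1$$

unless $\alpha_k=1$ and $a_k<\frac14$. In the exceptional case, (15) gives $a_{k+1}\ge\frac23-O(\varepsilon)$, so the next step is not exceptional. By (14), $\ell_k$ contracts by a fixed factor every two steps. This proves the estimate on the first part.

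Now let $l+1$ be a regular gradient step. Then $|g_{l+1}^Tv_{l+1}|\ge\|g_{l+1}\|/\sqrt L$. For small $\varepsilon$, Lemma 3.2(b),(c), (9) and (12) give

$$\|g_{l+1}\|\le C\|R_{l+1}p_{l+1}\|\le C\|R_l^+p_{l+1}\|\le C(a_l+\alpha_l)\ell_l .\tag{16}$$

Suppose $a_l\ge\frac32$. Since $g_l^Tv_l=-a_l\ell_l$, Lemma 3.2(c) gives $(a_l-1)\ell_l\le C\varepsilon\|g_l\|$. Then both $\|g_{l+1}\|$ and $\|g_{l+1}-g_l\|$ are at most $C\varepsilon\|g_l\|$, which is impossible for small $\varepsilon$.

Hence the second part is empty, and (16) gives $\|g_{l+1}\|\le C\|s_l\|$. The last assertion follows from $\|g_k\|\le\|g_{l+1}\|+L\sum_{t=k}^l\|s_t\|$. ∎

From now on, $\varepsilon$ and $q$ are fixed.

**Lemma 3.5.** *The matrices $H_k$ are bounded. Moreover, $\varepsilon_k\to0$, $E_kv_k\to0$ and $H_{k+1}-H_k\to0$.*

**Proof.** Put $\Psi_k=\Psi(H_k,A_k)$ and $\omega_j=(\sum_{k\ge j}\|s_k\|^2)^{1/2}$, so that $\omega_j\to0$. Lemma 3.2(a) with $A=A_k$ gives

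$$\Psi_{k+1}\le\Psi_k-\tfrac14\varepsilon_k^2+C(\|s_k\|+\|s_{k+1}\|).\tag{17}$$

We claim that every late interval $[j,l]$ of regular steps satisfies

$$\Psi_{l+1}\le\Psi_j-\tfrac14\sum_{k=j}^l\varepsilon_k^2+C\omega_j .\tag{18}$$

For a block, this follows by summing (17) and using Lemma 3.4. That proves the claim if there are only finitely many gradient steps.

Otherwise, (8) and compactness give a stationary point $x^*\in D$. Put $A_*=\nabla^2f(x^*)$. Since $\|x_k-x^*\|\le\|g_k\|/\mu$, we have

$$\|A_k-A_*\|\le C(\|g_k\|+\|s_k\|).$$

Suppose first that $l$ is a gradient step. Every maximal block in $[j,l]$ is then followed by a regular gradient step. By (8) and Lemma 3.4, $\sum_{k=j}^l\|g_k\|^2\le C\omega_j^2$. Consequently,

$$\sum_{k=j}^{l+1}\|A_k-A_*\|^2\le C\omega_j^2 .$$

Sum Lemma 3.2(a) with $A=A_*$. Replacing $A_*$ by $A_j$ and $A_{l+1}$ at the two ends costs at most $C\omega_j$, which gives (18). A general regular interval is an interval of this kind followed by a block, where either may be absent. The claim follows.

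By (17), an irregular step lowers $\Psi_k$ by at least $\varepsilon^2/4-o(1)$. By (18), the total increase between consecutive irregular steps is $o(1)$. Since $\Psi_k\ge0$, there are only finitely many irregular steps.

Now (18) shows that $\Psi_k$ is bounded and $\sum\varepsilon_k^2<\infty$. Hence $E_k$ and $H_k$ are bounded, and

$$\mathrm iE_kv_k=(I+\mathrm iE_k)(I-R_k)v_k\to0 .$$

The last assertion follows from (11). ∎

**Lemma 3.6.** *There are only finitely many gradient steps.*

**Proof.** Suppose there are infinitely many. Then either infinitely many of them are followed by a quasi-Newton step, or all late steps are gradient steps. Choose a corresponding subsequence of gradient steps along which

$$H_k\to H,\qquad A_k\to A,\qquad g_k/\|g_k\|\to g,\qquad\alpha_{k+r}\to\alpha^{(r)}\quad(0\le r<n).$$

The matrices with indices $k+r$ have the same limits $H$ and $A$. Put $E=I-HA$. By (3) and Lemma 3.5,

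$$g^THg\le0,\qquad Eg=0,\qquad\|g\|=1 .$$

In the first case, $g_{k+1}=(I-\alpha_kA_k)g_k$ and $E_{k+1}p_{k+1}=o(\|g_k\|)$. So $EH(g-\alpha^{(0)}Ag)=0$. Since $HAg=g$, this gives $EHg=0$. Therefore

$$(Hg)^TA(Hg)=g^THg\le0,$$

and $Hg=0$. But then $\|g\|^2=g^THAg=0$, a contradiction.

In the second case, all $\alpha^{(r)}$ are positive by (8), and

$$E\prod_{t<r}(I-\alpha^{(t)}A)\,g=0\qquad(0\le r<n).$$

These products span the polynomials in $A$ of degree less than $n$, which include $A^{-1}$. Thus $EA^{-1}g=0$, that is, $Hg=A^{-1}g$. This contradicts $g^THg\le0$. ∎

We can now prove the main result.

**Theorem 3.1.** *Under Assumption 1, the matrices $H_k$ are bounded, only finitely many steps are gradient steps, and $x_k$ converges R-linearly to a point $\bar x$. Exactly one of the following holds.*

(a) *$\nabla f(\bar x)=0$, the unit step is eventually accepted, and the convergence is Q-superlinear.*

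(b) *$\nabla f(\bar x)\ne0$, the matrices $H_k$ are eventually indefinite, and the angle between $d_k$ and $-g_k$ tends to $\pi/2$. Moreover, $f(x_{k+1})>\sum_r\lambda_{kr}f(x_{k-r})$ for infinitely many $k$.*

*In particular, $\beta=1$ implies (a).*

*Suppose that (b) holds, $f(\bar x)\ne0$ and $h_k^{1/k}\to1$. Then eventually $\alpha_k=1$ and $f(x_{k+1})>f(x_k)$, and*

$$s_{k+1}=-\frac{\sqrt5-1}{2}\,s_k+o(\|s_k\|).\tag{19}$$

**Proof.** By Lemmas 3.5 and 3.6, every late interval is a block. If $a_k\ge\frac32$ at a late step, Lemma 3.4 gives $\|s_k\|\le Cq^{l-k}\|s_l\|$ for every $l>k$. This forces $s_k=0$, which is impossible. Hence eventually

$$a_k<\tfrac32,\qquad\|s_l\|\le Cq^{l-k}\|s_k\|\quad(l\ge k).\tag{20}$$

So $x_k\to\bar x$ R-linearly, and $\|x_k-\bar x\|\le C\|s_k\|$.

Write $a,\alpha,\ell$ for $a_k,\alpha_k,\ell_k$. Since $e_k\to0$ and $b_k\to0$, Lemma 3.3 gives

$$0<\frac{\gamma_{k+1}}{\ell^2}=(a-\alpha)^2-a(1-a)+o(a^2),\qquad\frac{\ell_{k+1}^2}{\ell^2}=(1+o(1))(a-\alpha)^2+o(a^2).\tag{21}$$

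*Step 1. The limit points of $a_k$ lie in $[0,\frac12]\cup\{1\}$.*

A limit point $a'>1$ would produce the limit point $F(a')>2$, by (7) and (21). This contradicts (20).

Consider instead a subsequence with $a_k\le1-\eta$, where $\eta>0$. By (21),

$$(a-\alpha)^2\ge(1-o(1))\,a(1-a).$$

If $\alpha\le a$, then $\alpha<1$, and (7) gives

$$\frac{(a-\alpha)^2}{a(1-a)}\le(1-\kappa)^2\frac{\bar a}{1-\bar a}<1 .$$

This is impossible for large $k$. Along the subsequence we therefore have

$$\alpha-a\ge(1-o(1))\sqrt{a(1-a)},\qquad a_{k+1}=1-\frac{a(1-a)}{(\alpha-a)^2}+o(1).\tag{22}$$

Since $\alpha\le1$, the first relation gives $a\le\frac12+o(1)$.

*Step 2. Either $a_k\to1$ or $\limsup a_k\le\frac12$.*

Otherwise, Step 1 gives a subsequence with $a_k\le\frac34$ and $a_{k+1}\to1$. Along it, $a/\alpha^2\to0$ by (22), and $\alpha_{k+1}=1$ by (7). We show that step $k+2$ would be a gradient step.

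By (12), $s_{k+1}=-s_k+O(a\ell)$. Hence

$$\|s_{k+1}\|\ge c\alpha\ell,\qquad g_{k+2}=g_k+O(a\ell).$$

Taking $t=0$ in (12) and (13) gives

$$H_{k+1}g_k=O(a\ell),\qquad g_k^TH_{k+1}g_k=(-1+o(1))\,a\ell^2 .$$

The secant equation gives $s_{k+1}=-s_k-H_{k+1}g_k$, and $g_k^Ts_k=-\alpha a\ell^2$. Thus $g_k^Ts_{k+1}=O(a\ell^2)$, and also $g_{k+2}^Ts_{k+1}=O(a\ell^2)$. It follows that

$$u:=P_{k+1}^Tg_{k+2}=g_k+O(a\ell/\alpha).$$

By (4),

$$\gamma_{k+2}=u^TH_{k+1}u+\frac{(g_{k+2}^Ts_{k+1})^2}{y_{k+1}^Ts_{k+1}}=g_k^TH_{k+1}g_k+O\!\left(\frac{a^2\ell^2}{\alpha^2}\right)=(-1+o(1))\,a\ell^2<0 .$$

This contradicts Lemma 3.6.

*Step 3. If $a_k\to1$, then (a) holds.*

Eventually $\alpha_k=1$, and (21) gives $\ell_{k+1}/\ell_k\to0$. Since $H_k$ is bounded, Cramer's rule gives

$$\|g_k\|=\|H_k^{-1}p_k\|\le C\ell_k/|\det H_k| .$$

The ratio of consecutive terms on the right tends to zero, because $\det H_{k+1}=a_k\det H_k$. So $\nabla f(\bar x)=0$. Finally, $\|s_{k+1}\|/\|s_k\|\to0$ implies $\|x_k-\bar x\|\sim\|s_k\|$, which proves Q-superlinear convergence.

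*Step 4. If $\limsup a_k\le\frac12$, then (b) holds.*

We have $g_k^Tv_k=-a_k\ell_k$ and $\langle v_k,R_kp_k\rangle_k=(1+o(1))\ell_k$. Lemma 3.2(c) therefore gives $\ell_k=o(\|g_k\|)$, so $\|x_k-\bar x\|=o(\|g_k\|)$. If $\bar x$ were stationary, this would contradict $\|g_k\|\le L\|x_k-\bar x\|$.

The cosine of the angle between $d_k$ and $-g_k$ is $O(\ell_k/\|g_k\|)$ and tends to zero. Formula (13) is negative for $t=a_k$, while $\gamma_{k+1}>0$. So $H_{k+1}$ is indefinite.

Taylor's formula gives

$$f(x_{k+1})-f(x_k)=\Big(\frac12-\frac{a_k}{\alpha_k}+o(1)\Big)\|s_k\|_k^2 .\tag{23}$$

By (22), this is at least $-o(\|s_k\|^2)$ at every late step, and at least $c\|s_k\|^2$ when $a_k\le\frac25$. Also by (22), $a_{k+1}\le F(a_k)+o(1)$. Since $F$ decreases on $[0,1)$ and $F(\frac25)=\frac13$, there are infinitely many $j$ with $a_j\le\frac25$. For such $j$, (20) and (23) give

$$f(x_{j+M})-f(x_j)\ge c\|s_j\|^2,\qquad f(x_{j+M})-f(x_t)\ge-o(\|s_j\|^2)\quad(j<t<j+M).$$

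Average these inequalities with the weights at $k=j+M-1$. The weight of $f(x_j)$ is at least $\lambda$, so $f(x_{k+1})>\sum_r\lambda_{kr}f(x_{k-r})$. This proves (b), and (5) then shows that $\beta>1$.

*Step 5. The golden ratio.*

Under the additional hypotheses, the weighted sum in (5) exceeds $\sum_r\lambda_{kr}f(x_{k-r})$ by at least $ch_k$. By (7), (20) and (21), $\ell_k\le C\|s_{k-1}\|=O(q^k)$. Hence the quantities

$$f(x_k+p_k)-f(\bar x),\qquad f(x_{k-r})-f(\bar x),\qquad\gamma_k$$

are all $O(q^k)=o(h_k)$. So the unit step is eventually accepted, and (22) becomes $a_{k+1}=F(a_k)+o(1)$.

The set of limit points of $a_k$ is thus a compact subset of $[0,\frac12]$ that $F$ maps into itself. The number $a_*=(3-\sqrt5)/2$ is fixed by $F$, and on $[0,\frac12]$,

$$|F(a)-a_*|=\frac{|a-a_*|}{(1-a)(1-a_*)}\ge\frac{1+\sqrt5}2\,|a-a_*| .$$

Applying this to the limit point farthest from $a_*$ shows that $a_k\to a_*$. Now (12) gives (19), and (23) gives the increase of $f$. ∎

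**Corollary 3.1.** *Let $f$ be strongly convex on $\mathbb R^n$ with a locally Lipschitz Hessian. Use Armijo backtracking ($\beta=M=1$) with parameters satisfying Assumption 1(iii). Take any $x_0$ and any symmetric $H_0$ for which the matrices $H_k$ are nonsingular. Then Algorithm (I) either stops at the minimizer or converges to it Q-superlinearly.*

**Proof.** Every line search terminates, $y_k^Ts_k>0$, and the iterates stay in a compact level set. Apply Theorem 3.1 with $D$ a large ball. ∎

The matrices need not become positive definite in case (a). For instance, take a strongly convex function of the form $\frac12t^2+\tilde f(x')$, start with $t=0$, and let $H_0=\operatorname{diag}(-1,I)$. The entry $-1$ never changes.

## A test problem on which the algorithm fails

We now realize case (b) from the standard initial matrix. The result covers the parameters $M=3$, $\beta=6$, $h_{kr}=(1+k)^{-1.2}$ and $\rho=10^{-3}$ used in [1].

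**Theorem 4.1.** *Let $n\ge2$, $\beta>1$ and $\inf_k2^kh_k>0$. The other parameters of (5) are arbitrary. There are a smooth function $f\ge0$ and a point $x_0$ with the following properties.*

- *Outside a small neighbourhood of $x_0$, the function $f$ equals a positive definite quadratic form.*
- *Algorithm (I) with $H_0=I$ takes only unit quasi-Newton steps and satisfies Assumption 1(i),(ii).*
- *The iterates converge to a nonstationary point.*

**Proof.** We work in the plane. For $n>2$, the additional coordinates are kept at zero and the matrices are extended by an identity block.

*The orbit in the valley.* Let $f_0(x)=\frac12\|x\|^2$. Suppose that $H_k$ has eigenvalues $-\nu<0$ and $1$. Let $x_k=(\xi,\eta)$ in a corresponding orthonormal eigenbasis, with $\xi\ne0$. Then $p_k=(\nu\xi,-\eta)$, and $a=\gamma_k/\|p_k\|^2$ satisfies

$$(1-a)\|p_k\|^2=\nu(1+\nu)\xi^2 .\tag{24}$$

Suppose $0<a<1$, so that $\eta\ne0$, and take the unit step. It leads to $((1+\nu)\xi,0)$. The new matrix has the eigenvalue $1$ along $p_k$, and its other eigenvalue is $-a\nu$. The new point is not parallel to $p_k$, so the new state has the same form.

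Since $E_k=\operatorname{diag}(1+\nu,0)$, (24) gives $e_k=\nu(1-a)$ and $\|b_k\|^2=\nu(1-a)(1+a\nu)$. By Lemma 3.3,

$$\nu_{k+1}=a_k\nu_k,\qquad a_{k+1}=\frac{1-2a_k-a_k^2\nu_k}{1-a_k+a_k^2\nu_k(1+a_k\nu_k)} .\tag{25}$$

For $0<\nu_k\le1$, the last fraction is at least $\frac{28}{53}>\frac12$ at $a_k=\frac14$, and it is negative at $a_k=\frac12$.

Fix $\nu_1\in(0,1]$. By continuity and induction, there are nested compact intervals of values of $a_1$ with the following property. On the $k$-th interval, $a_1,\dots,a_k$ lie in $[\frac14,\frac12]$, and $a_k$ takes every value in $[\frac14,\frac12]$. A point of their intersection gives $a_k\in[\frac14,\frac12]$ for all $k\ge1$.

For this $a_1$, take

$$H_1=\operatorname{diag}(-\nu_1,1),\qquad x_1=(1,\eta_1),\qquad\eta_1=\Big(\frac{\nu_1(1+\nu_1)}{1-a_1}-\nu_1^2\Big)^{1/2}.$$

Then $\gamma_k>0$ and $\nu_k\le2^{1-k}\nu_1$ for all $k\ge1$. We also have

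$$\|x_{k+1}\|\le(1+\nu_k)\|x_k\|,\qquad\|x_{k+1}\|^2-\|x_k\|^2=(1-2a_k)\|p_k\|^2\ge0 .$$

Together with (24), these give

$$\|p_k\|^2\le C\nu_12^{-k},\qquad\|x_k-(1,0)\|\le C\sqrt{\nu_1},\qquad\|x_k\|\ge1,\tag{26}$$

with $C$ independent of $\nu_1$. So $x_k$ converges to a nonzero point.

*The first step.* Put $B_1=H_1^{-1}$ and

$$s_0=-\big(\sqrt{\nu_1+\nu_1^2},\,1\big),\qquad x_0=x_1-s_0,\qquad y_0=B_1s_0,\qquad g_0=x_1-y_0 .$$

Then $y_0^Ts_0=-\nu_1<0$ and

$$-g_0^Ts_0=\sqrt{\nu_1+\nu_1^2}+\eta_1-\nu_1>0 .$$

Define

$$B_0=\Big(B_1-\frac{y_0y_0^T}{y_0^Ts_0}\Big)+\frac{g_0g_0^T}{-g_0^Ts_0}.$$

The matrix in parentheses annihilates $s_0$. It agrees with $B_1$ on the $B_1$-orthogonal complement of $s_0$, where $B_1$ is positive. Hence $B_0$ is positive definite. Moreover, $B_0s_0=-g_0$, and the direct BFGS update of $B_0$ with $(s_0,y_0)$ is $B_1$.

Let $\chi$ be a smooth cutoff function equal to $1$ near $x_0$, and set

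$$f(x)=f_0(x)+\chi(x)\,(g_0-x_0)^T(x-x_0).$$

For small $\nu_1$, the point $x_0$ is close to $(1,1)$. We can then choose the support of $\chi$ so small that $f\ge0$ and $f=f_0$ on the half-plane where the second coordinate is less than $\frac12$. This half-plane contains the origin and all $x_k$ with $k\ge1$. We have $f(x_0)=f_0(x_0)$ and $\nabla f(x_0)=g_0$. Thus unit steps from $(x_0,B_0^{-1})$ generate the orbit above.

*Acceptance of the steps.* As $\nu_1\to0$, we have $f(x_0)\to1$, $f(x_1)\to\frac12$ and $g_0^Ts_0\to0$. So the first step satisfies (5) for small $\nu_1$. For $k\ge1$ and $0\le r\le m(k)$, (26) gives

$$f(x_{k+1})+\rho\gamma_k-f(x_{k-r})\le C\nu_12^{-k},$$

where $C$ may now depend on $M$. Since all function values along the orbit are at least $\frac12$, the slack in (5) is at least $\frac12\lambda h_k\log\beta$. For small $\nu_1$, every unit step is therefore accepted.

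Finally, make the change of variables $x=B_0^{-1/2}u$. It preserves quasi-Newton steps, the update (4), the numbers $\gamma_k$ and the rule (5), and it turns the initial matrix into $I$. ∎

## CONCLUSIONS

Under Assumption 1, BFGS corrects an indefinite matrix in a convex valley without resets or curvature safeguards, provided that the line search has no slack. The slack introduced in [1] to leave one valley can prevent convergence to the bottom of the next. A single step of negative curvature suffices for this, even when the new valley is exactly quadratic.

The results are asymptotic. They concern runs that eventually stay in one valley, and they do not cover the max-type rule of [2]. The fixed point $a_*$ behind (19) is repelling, so we expect failing runs to be exceptional. We have not proved that their initial data form a set of measure zero.
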